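\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\nulls}{\mathcal{H}^0}
\newcommand{\hist}{\mathsf{H}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\pow}{\mathrm{Pow}}
\newcommand{\upow}{\overline{\mathrm{Pow}}}
\newcommand{\lpow}{\underline{\mathrm{Pow}}}

\title{The price of monotonicity in online multiple testing:\\
sharp thresholds for rare bursts of signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The false discovery rate (FDR) guarantee for SAFFRON covers online rules
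that are \emph{monotone}, so that smaller $p$-values never cost a discovery,
and \emph{budgeted}, so that an estimate of the false discovery proportion
never exceeds $\alpha$. We determine what these two requirements cost in
long-run power when signals arrive in rare bursts. In our model, each block
of $L$ consecutive hypotheses is entirely non-null with probability $\pi$,
and entirely null otherwise. Given the labels, the $p$-values are
independent, the nulls are uniform, and the non-nulls have a fixed decreasing
density $f$, subject to tail conditions that Gaussian shifts satisfy. We find
the critical burst length for the whole class of monotone budgeted rules. It
is $\pi^{-1+o(1)}$ for Gaussian shifts. It is $\pi^{-5/14}$ for
$\mathrm{Beta}(0.5,5)$ alternatives, where SAFFRON's own update needs at least
order $\pi^{-1/2}$. Dropping either requirement, while still controlling both
the FDR and the modified FDR, makes the critical length logarithmic. Without
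monotonicity it is $\log(1/\pi)/D$, where $D$ is the Kullback--Leibler
divergence from $f$ to the uniform density. For monotone, possibly randomized
rules without a budget it is $\log(1/\pi)/\kappa_\alpha$, where
$\kappa_\alpha<D$ is the divergence from $f$ to the nearest density that
varies by a factor of at most $1/\alpha$. In both cases we obtain the exact
limiting power. For a Gaussian shift of $0.5$ and $\alpha=0.05$, the ratio
$D/\kappa_\alpha$ exceeds $200$.
\end{abstract}

\section{Introduction}

Many streams of hypotheses consist of long barren stretches, interrupted by
short productive ones. A good product idea spawns a series of successful A/B
tests, and a failing machine produces a run of abnormal readings. An analyst
who faces such a stream sees $p$-values $P_1,P_2,\dots$ one at a time, and
must decide on each hypothesis before the next one arrives. Write $\cR(t)$ for
the set of rejections up to time $t$, and $V(t)=|\cR(t)\cap\nulls|$ for the
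number of true nulls among them. The usual requirement is that the false
discovery rate \cite{BH95},
\[
\fdr(t)=\E[\fdp(t)],\qquad \fdp(t)=\frac{V(t)}{|\cR(t)|\vee1},
\]
be at most a given $\alpha\in(0,1)$ at all times. Subject to this, the analyst
would like to notice a burst of signals soon after it begins, and to reject
most of what remains of it.

\citet{FS08} introduced alpha-investing, which controls a modified FDR (mFDR)
by earning error budget from discoveries. \citet{JM18} obtained control of the
FDR itself for monotone rules such as LORD, which \citet{RYWJ17} improved and
recast in terms of an estimate of the FDP. The SAFFRON framework of
\citet{SAFFRON} replaced this estimate with an adaptive one. Its main theorem
shows that, under independence, \emph{every} monotone choice of test levels
and candidate thresholds that keeps the estimate below $\alpha$ controls the
FDR. That paper studies one update rule in detail, and points to time-varying
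thresholds and other accumulation functions as further options. This raises
the question of how much power the framework can deliver at best, and how much
lies outside it.

We answer both questions for streams in which a fraction $\pi$ of the
hypotheses are non-null and arrive in bursts of length $L$.
Table~\ref{tab:main} summarizes the results. Our first contribution is a bound
on the power of every rule that is monotone and keeps a SAFFRON-type estimate
below $\alpha$, together with a new SAFFRON update that reaches the resulting
threshold. In the two examples of the table, this threshold is polynomial in
$1/\pi$. Our second contribution is to show that it takes both requirements
together to cause this: if either one is dropped, bursts of logarithmic length
suffice, and the FDR can still be controlled in finite samples. Monotonicity
alone still has a price, which we determine exactly.

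\begin{table}[h]
\centering
\begin{tabular}{lccl}
\hline
Class of rules with mFDR control & Gaussian shift & $\mathrm{Beta}(0.5,5)$ & \\
\hline
Levels rise only after a rejection & at least $\pi^{-1+o(1)}$ &
at least $\pi^{-1/2}$ & Proposition~\ref{prop:standard}\\
Monotone and budgeted & $\pi^{-1+o(1)}$ & $\pi^{-5/14}$ &
Theorem~\ref{thm:both}\\
Monotone & \multicolumn{2}{c}{$\log(1/\pi)/\kappa_\alpha$} &
Theorem~\ref{thm:log}(a)\\
Budgeted, or unrestricted & \multicolumn{2}{c}{$\log(1/\pi)/D$} &
Theorem~\ref{thm:log}(b)\\
\hline
\end{tabular}
\caption{Burst length needed for non-vanishing long-run power as $\pi\to0$.
Rules may be randomized and tuned to the model. The first row contains the
standard updates of LORD and SAFFRON.}
\label{tab:main}
\end{table}

Section~\ref{sec:derive} states the results and describes the rules that
attain them. Section~\ref{sec:related} relates them to earlier work, and
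Section~\ref{sec:examples} evaluates them for Gaussian and beta alternatives.
The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:end}
concludes.

\section{Deriving the thresholds}\label{sec:derive}

An \emph{online rule} makes decisions $R_t=\One{P_t\le\alpha_t}$, where the
level $\alpha_t\in[0,1]$ is \emph{predictable}. By this we mean that it is a
measurable function of $P_1,\dots,P_{t-1}$ and of a random seed that is
independent of the data. All $p$-values lie in $(0,1)$. We call a rule
\emph{valid} if the mFDR inequality
\begin{equation}\label{eq:mfdr}
\E[V(t)]\le\alpha\,\E[|\cR(t)|\vee1]\qquad\text{for all }t
\end{equation}
holds whenever the null $p$-values are independent uniforms and the non-null
$p$-values are arbitrary constants. By averaging, \eqref{eq:mfdr} then holds
for random labels and random non-nulls too, provided that the nulls are
independent uniforms given these.

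Two of our constructions satisfy much more. Call a rule \emph{strongly valid}
if both \eqref{eq:mfdr} and $\E[\sup_t\fdp(t)]\le\alpha$ hold whenever
$\Pr\{P_t\le u\mid P_1,\dots,P_{t-1}\}\le u$ for all $t\in\nulls$ and all
$u\in[0,1]$.

\subsection{Monotone rules and budgeted rules}

A rule is \emph{monotone} if, for every seed and every $t$, the decision $R_t$
is a coordinatewise non-increasing function of $(P_1,\dots,P_t)$. It is
\emph{budgeted} if there are predictable non-decreasing functions
$h_t:(0,1)\to[0,\infty)$ with $\int_0^1h_t=1$ such that, for every seed and
every input sequence,
\begin{equation}\label{eq:budget}
\sum_{j\le t}\alpha_jh_j(P_j)\le\alpha\,(|\cR(t)|\vee1)
\qquad\text{for all }t.
\end{equation}
We call $\alpha_jh_j(P_j)$ the \emph{payment} for test $j$. At a uniform null,
the payment and $R_j$ have the same conditional mean, so budgeted rules are
valid. LORD uses $h_t\equiv1$, and SAFFRON uses
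$h_t(p)=\One{p>\lambda_t}/(1-\lambda_t)$. General $h_t$ are the accumulation
functions discussed in \cite[Section~3.3]{SAFFRON}.

Let $C_t=\One{P_t\le\lambda_t}$. By a \emph{SAFFRON rule} we mean a
deterministic rule that satisfies \eqref{eq:budget} with SAFFRON's $h_t$, and
for which $\alpha_t\le\lambda_t$ are coordinatewise non-decreasing functions
of $(R_j,C_j)_{j<t}$. Theorem~1(d) of \cite{SAFFRON} states that such a rule
has $\fdr(t)\le\alpha$ for all $t$ if the null $p$-values are super-uniform,
mutually independent, and independent of the non-nulls. SAFFRON rules are
monotone in our sense: by induction on $t$, lowering $p$-values can only raise
$R_t$ and $C_t$.

\subsection{A model of rare bursts}

Fix $L\ge2$ and $\pi\in(0,1/2]$, and cut time into consecutive blocks of
length $L$. Independently of the others, each block is a \emph{burst} with
probability $\pi$. Its hypotheses are then all non-null, with $p$-values drawn
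independently from a distribution $F$. Otherwise its hypotheses are all null,
with independent uniform $p$-values. The power after $N$ blocks is
\[
\pow_N=\frac{\E|\cR(NL)\setminus\nulls|}{\pi NL},
\]
and $\upow$ and $\lpow$ denote its upper and lower limits as $N\to\infty$. A
rule may depend on $\pi$, $L$ and $F$, and so may know the block boundaries.
Its error control must hold whether or not the model is correct.

Throughout, $\alpha$ and $F$ are fixed. We assume that $F$ has a continuous,
positive, non-increasing density $f$ on $(0,1)$, and that
\begin{equation}\label{eq:F}
f(1-)=0,\qquad K_F:=\int_0^1\frac{du}{F(u)}<\infty,\qquad
D:=\int_0^1f\log f<\infty.
\end{equation}
We set $F(u)=1$ for $u\ge1$. The function $F$ is concave, so that $F(u)\ge u$
on $[0,1]$ and $F(su)\ge sF(u)$ for $s\in[0,1]$. Since $K_F$ is finite,
$F(u)/u\to\infty$ as $u\to0$, and $f$ is unbounded.

\subsection{The limit of the SAFFRON framework}

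With a non-increasing spending sequence, the standard updates of LORD, of
SAFFRON with constant $\lambda$, and of ADDIS \cite{TR19} raise the level only
after a rejection. Such a rule typically enters a burst at a level of order at
most $\pi$, and has to wait for a $p$-value that small.

\begin{proposition}\label{prop:standard}
Suppose that a valid rule has $\alpha_{t+1}\le\alpha_t$ whenever $R_t=0$. Then
$\upow\le2LF(\pi)/(1-\alpha)$ in the burst model.
\end{proposition}

A SAFFRON rule is allowed to raise its level after a run of candidates, so it
can do better. To say how much better, define $\delta_L$ and $\Lambda$ by
\[
F(1-\delta_L)=1-\frac1L,\qquad \Lambda=L\,F(\pi L\delta_L).
\]
Thus $1-\delta_L$ is the typical size of the largest $p$-value in a burst. We
have $L\delta_L\ge1$, and $L\delta_L\to\infty$ as $L\to\infty$ because
$f(1-)=0$.

\begin{theorem}\label{thm:both}
Consider the burst model under \eqref{eq:F}.
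\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $\alpha$ and $F$, such
that every monotone budgeted rule has $\upow\le C\Lambda$.
\item[(b)] Along any sequence of pairs $(\pi,L)$ with $\Lambda\to\infty$,
there are SAFFRON rules, each with a constant candidate threshold $\lambda$,
for which $\lpow\to1$.
\end{enumerate}
\end{theorem}

In effect, the framework can multiply the entry level $\pi$ by $L\delta_L$,
and by no more than a constant times this. The threshold is not improved by
time-varying $\lambda_t$, other accumulation functions, randomization, or
access to the exact past $p$-values.

The reason for part (a) is that a monotone rule has no way to ignore false
alarms. Suppose that we lower null $p$-values so that they imitate the start of
a burst, and abandon each imitation just before it would produce a rejection. A
rule that reacts to such starts makes payments and earns nothing. Monotonicity
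forbids it to respond by reacting less, because the $p$-values have only
decreased. To keep its budget, it must therefore react weakly from the outset.

\subsection{The limit of each requirement on its own}

For $\beta\in(0,1)$, define
\begin{equation}\label{eq:kappa}
\kappa_\beta=\inf\Big\{\int_0^1f\log\frac fq:\ q\text{ is a density on }(0,1)
\text{ with }\beta\sup q\le\inf q\Big\}.
\end{equation}
Any such $q$ is the marginal density of a two-groups model in which every
hypothesis is null with posterior probability at least $\beta$. The infimum is
attained by clipping $f$.

\begin{lemma}\label{lem:clip}
There is a unique $\ell>0$ with $\int(\ell-f)_+=\int(f-\ell/\beta)_+$. The
function $q_\beta=\min\{\max\{f,\ell\},\ell/\beta\}$ is a non-increasing
density and attains \eqref{eq:kappa}. The ratio $x_\beta=f/q_\beta$ is
continuous and non-increasing, and
\begin{equation}\label{eq:gainloss}
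\int_0^1(x_\beta-1)_+=\beta\int_0^1(1-x_\beta)_+.
\end{equation}
Moreover, $\kappa_\beta$ is continuous in $\beta$, and $0<\kappa_\beta<D$.
\end{lemma}

\begin{theorem}\label{thm:log}
Consider the burst model under \eqref{eq:F}, with
$L=\lceil c\log(1/\pi)\rceil$ for a fixed $c>0$, and let $\pi\to0$. The
$o(1)$ terms below are uniform over rules.
\begin{enumerate}
\item[(a)] Every monotone valid rule has
\[
\upow\le\Big(1-\frac1{c\kappa_\alpha}\Big)_++o(1).
\]
There are randomized, monotone, strongly valid rules whose $\lpow$ tends to
this limit.
\item[(b)] Every valid rule has
\[
\upow\le\Big(1-\frac1{cD}\Big)_++o(1).
\]
There are deterministic, budgeted, strongly valid rules whose $\lpow$ tends to
this limit.
\item[(c)] Suppose that a monotone rule satisfies $\fdr(t)\le\alpha$ in place
of \eqref{eq:mfdr} in the definition of validity. Then, for each fixed
$\beta\in(\alpha,1)$, it has
$\upow\le\alpha/\beta+(1-1/(c\kappa_\beta))_++o(1)$.
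\end{enumerate}
\end{theorem}

Some additive term is necessary in part (c), since rejecting everything with
probability $\alpha$ controls the FDR. We do not claim that (c) is sharp.

\subsection{Three rules that attain the limits}\label{sec:rules}

The three rules share a template with two accounts. A \emph{reserve} $B_t$
carries wealth from one burst to the next, and a \emph{stake} $W_t$ is risked
in full on every test. The parameters are a reward $\eta\in(0,1)$, a number
$r\ge0$ of initial rejections that earn nothing, a constant
$\delta\in(0,1/2]$, and predictable \emph{requests} $\bar w_t\ge0$. The
candidate thresholds $\lambda_t\in[1/2,1-\delta]$ are deterministic, and equal
$1-\delta$ unless we say otherwise.

We also fix a positive non-increasing sequence with $\sum_t\gamma_t\le1$ and
$\sum_tF(\gamma_t)=\infty$. To obtain one, take decreasing $u_i\le2^{-i-1}$
with $F(u_i)\ge2^iu_i$ for $i\ge1$, and list each $u_i$ exactly
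$\lceil2^{-i-1}/u_i\rceil$ times.

Starting from $B_1=W_0=I_0=0$, the template is
\begin{equation}\label{eq:template}
\begin{aligned}
w_t&=\min\{B_t,\bar w_t\}, &
W_t&=C_{t-1}W_{t-1}+I_{t-1}+\eta\gamma_t+w_t,\\
a_t&=\min\{\lambda_t,(1-\lambda_t)W_t\}, &
R_t&=\One{P_t\le a_t},\\
I_t&=\eta R_t\One{|\cR(t)|>r}, &
B_{t+1}&=B_t-w_t+I_t .
\end{aligned}
\end{equation}
The remaining tuning constants are chosen in Sections~\ref{sec:valid}
and~\ref{sec:power}.

\paragraph{Rule A (monotone and budgeted).}
Take $r=0$, $\eta=\alpha/3$, and a constant request $\bar w$. During a run of
candidates the level of this rule grows linearly, whereas the standard SAFFRON
update holds it constant until a rejection occurs.

\paragraph{Rule B (monotone).}
Fix $\beta\in(0,\alpha)$ and $M>1$, and let $x=\min\{x_\beta,M\}$. Take the
constant request $\bar w=\eta\pi/L$. Omit $w_t$ from $W_t$, and pay it into a
third account instead:
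\[
X_t=\min\{\beta/M,\ X_{t-1}\,x(P_{t-1})+w_t\},\qquad X_0=0.
\]
Let $e_t=X_t(x(P_t)-1)_+/\beta\in[0,1]$, and let $\xi_1,\xi_2,\dots$ be
independent uniforms. Set $R_t=1$ if $P_t\le a_t$ or $\xi_t\le e_t$. Since $x$
is continuous and non-increasing, this is a test at a randomized predictable
level.

The account $X_t$ is credited $\beta e_t$ whether or not the coin produces a
rejection. It is thus paid for expected discoveries, and can grow exponentially
inside a burst before any discovery is made.

\paragraph{Rule C (budgeted).}
Fix $k<L$. Request $\eta/2$ at position $k+1$ of a block if the product of
$f(P_t)$ over its first $k$ positions is at least $1/\pi$. Make no other
requests. Here false alarms can exhaust the reserve, and later alarms then go
unanswered. This is the defense that monotone rules lack.

\section{Relationship to other work}\label{sec:related}

\subsection{Monotonicity and power in online testing}

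Monotonicity entered the subject through \cite{JM18}, and remains a standard
route to FDR control \cite{Fisher,SCORE}. The work closest to ours is that of
\citet{XR21}. They argued that monotonicity handicaps a rule, gave non-monotone
rules with FDR control, and found gains in simulations, including for hidden
Markov streams. We are not aware of an earlier bound that separates all
monotone rules from non-monotone ones. Our proof of strong validity borrows two
ideas from this line of work: time-uniform bounds from exponential
supermartingales \cite{KR20}, and a separate treatment of the first $r$
rejections \cite{XR21}.

Earlier analyses of power address other questions. \citet{JM18} bound the power
of LORD from below for independent labels, and \citet{CA17} study online rules
in sparse mixtures. \citet{Ao} prove regret bounds when posterior null
probabilities are known. \citet{Hao} show that standard deterministic rules can
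miss a burst that follows a long initial null phase, when the alternative
density is bounded. That failure comes from running out of initial wealth. Ours
persists for rules that make infinitely many discoveries almost surely, as
every instance of \eqref{eq:template} does in the burst model.

\subsection{Criticality and clipped likelihood ratios}

\citet{Chi07} showed that a two-groups model with a bounded likelihood ratio has
a critical FDR level, below which the power vanishes. Theorem~\ref{thm:log}(a)
uses this phenomenon for a model whose likelihood ratio is unbounded. The link
is monotonicity, which lets us replace the null background by a subcritical one
with smaller $p$-values. A monotone rule must then distinguish a burst from
that background. Clipped likelihood ratios go back to \citet{Huber65}. The
duality in Lemma~\ref{lem:clip} is an instance of the known one between
log-optimal bets and reverse information projections \cite{GHK24}.

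\subsection{Change detection}

The quantity $\log(1/\pi)/D$ is the classical delay of quickest change
detection \cite{Lorden71}, and our change of measure follows the argument of
\citet{Lai98}. The constant in Theorem~\ref{thm:log}(b) is therefore the
expected one, and that part serves as our benchmark. The account $X_t$ is a
capped variant of the Shiryaev--Roberts statistic \cite{Roberts66}. The benefit
of exploiting clustered labels in offline FDR control was shown by
\citet{SC09}.

\section{Two examples}\label{sec:examples}

\subsection{Gaussian observations}

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Take
$P=\bar\Phi(Z)$, where $Z\sim N(\mu,1)$ under the alternative and $\mu>0$. With
$z=\bar\Phi^{-1}(u)$, we have $F(u)=\bar\Phi(z-\mu)$ and
$f(u)=e^{\mu z-\mu^2/2}$. Then $D=\mu^2/2$ and
$K_F=\int\varphi(z)/\bar\Phi(z-\mu)\,dz<\infty$, so \eqref{eq:F} holds.

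Here $F(u)=u^{1-o(1)}$ as $u\to0$, and $\delta_L=F(1/L)$. If
$L\le\pi^{-1+\epsilon}$ for a fixed $\epsilon>0$, then
$\Lambda\le L^2\delta_LF(\pi)\to0$. If $L\ge1/\pi$, then
$\Lambda\ge F(\pi)/\pi\to\infty$. So the critical length in
Theorem~\ref{thm:both} is $\pi^{-1+o(1)}$.

To bound $\kappa_\alpha$, let $A=\alpha^{-1/2}$ and clip $f$ to $[1/A,A]$. The
law of $1/f(P)$ under $F$ equals that of $f(P)$ under the null. Hence
$\int(1/A-f)_+=A^{-1}\int(f-A)_+$, and the clipped function has integral at
most one. Normalizing it gives a competitor in \eqref{eq:kappa}, so that
$\kappa_\alpha\le\E_F[(\log f(P)-\log A)_+]$. Under $F$ we have
$\log f(P)\sim N(\mu^2/2,\mu^2)$. Using
$\bar\Phi(b)\ge b\varphi(b)/(1+b^2)$, we obtain
\[
\kappa_\alpha\le\mu\big(\varphi(b)-b\bar\Phi(b)\big)
\le\frac{\mu\,\varphi(b)}{1+b^2}
\qquad\text{whenever}\qquad
b:=\frac{\log(1/\alpha)}{2\mu}-\frac\mu2\ge0.
\]
Thus $D/\kappa_\alpha$ grows at least exponentially in $1/\mu^2$ as $\mu\to0$.
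For $\mu=0.5$ and $\alpha=0.05$, we get $\kappa_\alpha<6\times10^{-4}$, while
$D=0.125$.

\subsection{Beta alternatives}

Let $F=\mathrm{Beta}(m,n)$ with $m<1<n$, which satisfies \eqref{eq:F}. Then
$F(u)\asymp u^m$ and $\delta_L\asymp L^{-1/n}$, so that
$\Lambda\asymp L\min\{1,\pi L^{1-1/n}\}^m$. The critical length in
Theorem~\ref{thm:both} is therefore
\[
L\asymp\pi^{-m/(1+m-m/n)},
\]
while the rules of Proposition~\ref{prop:standard} have vanishing power if
$L=o(\pi^{-m})$. The simulations in \cite{SAFFRON} use $m=0.5$ and $n=5$. In
that case, if $\pi^{-5/14}\ll L\ll\pi^{-1/2}$, the power of Rule~A tends to one.
The power of the standard SAFFRON update tends to zero, for every choice of
constant $\lambda$ and non-increasing spending sequence.

\section{Proofs}\label{sec:proofs}

The \emph{history} $\hist_b$ of block $b$ consists of the seed and all
$p$-values in earlier blocks. Let $\rho(\hist)$ be the probability that a rule
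with history $\hist$ makes at least one rejection in the next block, if that
block is a burst. Each block is independent of its history, so
\begin{equation}\label{eq:rho}
\pow_N\le\frac1N\sum_{b\le N}\E[\rho(\hist_b)].
\end{equation}

\subsection{Proof of Proposition~\ref{prop:standard}}

Let $v=\E[V(NL)]=\E\sum_{t\le NL,\,t\in\nulls}\alpha_t$ and
$A=\alpha/(1-\alpha)$. Validity gives $v\le\alpha(v+\pi NL+1)$, that is,
$v\le A(\pi NL+1)$.

Call a block \emph{quiet} if the preceding block is null and contains no
rejection. The expected number of blocks $b\le N$ that are not quiet is at most
$1+\pi N+v$. In a quiet block, the levels up to the first rejection are at most
the average level $\bar\alpha_{b-1}$ of the preceding block. Hence
$\rho(\hist_b)\le LF(\bar\alpha_{b-1})$. By \eqref{eq:rho} and Jensen's
inequality,
\[
\pow_N\le\frac{1+\pi N+v}{N}+LF\Big(\frac v{NL}\Big).
\]
It follows that $\upow\le\pi+A\pi L+LF(A\pi)\le(2+2A)LF(\pi)$, which is the
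claim. \qed

\subsection{A draining lemma}

For a history $\hist$ and a block of $p$-values $u=(u_1,\dots,u_L)$, define the
net spending of a budgeted rule in that block by
\[
\Delta(\hist,u)=\sum_{t=1}^L\big(\alpha_th_t(u_t)-\alpha R_t\big),
\]
where time is counted from the start of the block. The next lemma shows that a
rule which is ready to detect a burst can be made to lose wealth, merely by
lowering null $p$-values. Let $a_*=F^{-1}(1/2)$. Then $a_*<1/2$, because $F$ is
concave and not uniform. Put $c_1=\min\{1-\alpha,1-2a_*\}$ and
$c_0=(1-\alpha)c_1$.

\begin{lemma}\label{lem:drain}
Fix a monotone budgeted rule and a history $\hist$, and let $U$ be a block of
independent uniforms. There is a block $U'\le U$, which is a measurable function
of $\hist$, $U$ and an independent coin, such that
\[
\E[\Delta(\hist,U')]\ge\frac{c_0}{\delta_L}\,
F^{-1}\Big(\frac{\rho(\hist)}{8L}\Big).
\]
\end{lemma}

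\begin{proof}
We drop $\hist$ from the notation, and write $\cG_t$ for the sigma-field
generated by $U_1,\dots,U_t$.

\emph{Step 1: an imitation that is costly to test.} Let $Y_t=F^{-1}(U_t)$ if
$U_t\le1-1/L$, and $Y_t=U_t$ otherwise. Then $Y_t$ is non-decreasing in $U_t$,
and $F^{-1}(U_t)\le Y_t\le U_t$. We claim that
\[
\Pr\{Y_t>1-v\}\ge\frac v{L\delta_L}\qquad\text{for all }v\in[0,1].
\]
For $v\le\delta_L$, the left side is at least $\min\{v,1/L\}$, which suffices
since $L\delta_L\ge1$. For $v\ge\delta_L$, it is at least $1-F(1-v)$. This is a
convex function of $v$ that equals $0$ at $0$ and $1/L$ at $\delta_L$, which
proves the claim. Integrating over the upper level sets of $h$ now gives
\begin{equation}\label{eq:costly}
\E[h(Y_t)]\ge\frac1{L\delta_L}
\qquad\text{for all non-decreasing $h\ge0$ with }\int h=1.
\end{equation}

\emph{Step 2: the rule invests in the imitation.} Let $\alpha_t$ and $h_t$ be
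the rule's choices on input $Y$. Let $\sigma$ be the first $t\le L$ with
$\alpha_t>a_*$ or $Y_t\le\alpha_t$, and set $\sigma=L+1$ if there is none. Put
$S=\E\sum_{t\le\sigma\wedge L}\alpha_t$.

Consider the event that the input $(F^{-1}(U_t))_{t\le L}$ produces a rejection,
and the event $\{\max_tU_t\le1-1/L\}$. Both are decreasing in $U$, the first by
monotonicity of the rule. Decreasing events of independent variables are
positively correlated, by Harris's inequality \cite{Harris60}. So both occur
with probability at least $\rho(1-1/L)^L\ge\rho/4$, and in that case
$\sigma\le L$. On the other hand, $F(a_*)=1/2$ implies that
$\Pr\{\sigma=t\mid\cG_{t-1}\}\le2F(\alpha_t)\One{\sigma\ge t}$. Jensen's
inequality gives $\rho/4\le2LF(S/L)$. Together with \eqref{eq:costly}, this
yields
\begin{equation}\label{eq:invest}
\E\sum_{t\le\sigma\wedge L}\alpha_th_t(Y_t)\ge\frac S{L\delta_L}
\ge\frac1{\delta_L}F^{-1}\Big(\frac\rho{8L}\Big).
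\end{equation}

\emph{Step 3: abandoning the imitation.} Let $Z_t=Y_t$ for $t<\sigma$, and
$Z_t=U_t$ for $t\ge\sigma$. Let $E$ be the complement of the event
$\{\sigma\le L,\ U_\sigma\le\alpha_\sigma\le a_*\}$. We claim that
\begin{equation}\label{eq:cash}
\E[\Delta(Z)\mathbf 1_E]\ge c_1\,\E\sum_{t\le\sigma\wedge L}\alpha_th_t(Y_t).
\end{equation}
The inputs $Z$ and $Y$ lead to the same $\alpha_t$ and $h_t$ for $t\le\sigma$,
and to no rejection before $\sigma$. The event $E$ is determined at time
$\sigma\wedge L$. After that time $Z$ consists of fresh uniforms, so each later
term of $\Delta(Z)$ has conditional mean $1-\alpha$ times its level. We may
therefore discard those terms. Write $J_t=\sum_{j<t}\alpha_jh_j(Y_j)$, and
consider three cases.

If $\sigma=L+1$, then $E$ holds and $\Delta(Z)=J_{L+1}$.

The event $\{\sigma=t,\ \alpha_t>a_*\}$ belongs to $\cG_{t-1}$ and is contained
in $E$. On it, the terms up to time $t$ have conditional mean
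$J_t+(1-\alpha)\alpha_t$. Since $Y_t\le U_t$, this is at least $1-\alpha$ times
the conditional mean of $J_t+\alpha_th_t(Y_t)$.

Finally, condition on $\cG_{t-1}$, with $\sigma\ge t$ and $0<\alpha_t\le a_*$.
Since $F(\alpha_t)\le1/2\le1-1/L$, we have $\sigma=t$ exactly when
$U_t\in(0,F(\alpha_t)]$. The event $E$ retains the upper part
$(\alpha_t,F(\alpha_t)]$ of this interval, whose relative length is at least
$1-2a_*$ by concavity. On that part $Z_t$ is not rejected, so the terms up to
time $t$ sum to at least $J_t+\alpha_th_t(Y_t)$. This quantity is non-negative
and non-decreasing in $U_t$. Its integral over the upper part is therefore at
least $1-2a_*$ times its integral over the whole interval.

Summing over $t$ and over the three cases proves \eqref{eq:cash}.

\emph{Step 4: paying for the selection.} Let $U'=Z$ if $E$ occurs and a coin
with success probability $1-\alpha$ succeeds, and let $U'=U$ otherwise. Then
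$U'\le U$, and
\[
\E[\Delta(U')]=\E[\Delta(U)]-(1-\alpha)\E[\Delta(U)\mathbf 1_E]
+(1-\alpha)\E[\Delta(Z)\mathbf 1_E].
\]
Let $S_0$ be the expected sum of the levels on input $U$. It equals both the
expected payment and the expected number of rejections on that input. Hence
$\E[\Delta(U)]=(1-\alpha)S_0$ and $\E[\Delta(U)\mathbf 1_E]\le S_0$, so the
first two terms have a non-negative sum. The lemma now follows from
\eqref{eq:invest} and \eqref{eq:cash}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:both}(a)}

Draw a stream $P$ from the burst model, and build a stream $P'\le P$ block by
block. Leave each burst unchanged. Replace each null block by the block of
Lemma~\ref{lem:drain}, applied to the history $\hist_b'$ of the new stream. By
monotonicity, $\rho(\hist_b')\ge\rho(\hist_b)$.

By \eqref{eq:budget}, the total net spending on $P'$ is at most $\alpha$. The
net spending in any burst is at least $-\alpha L$. Taking expectations, we find
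\[
\alpha\ \ge\ \frac{(1-\pi)c_0}{\delta_L}\sum_{b\le N}
\E\Big[F^{-1}\Big(\frac{\rho(\hist_b)}{8L}\Big)\Big]-\alpha\pi NL .
\]
The function $F^{-1}$ is convex and increasing, and $\pi\le1/2$. Jensen's
inequality and \eqref{eq:rho} thus give the finite-horizon bound
\[
\pow_N\le8L\,F\Big(\frac{2\alpha}{c_0}\,\delta_L\Big(\pi L+\frac1N\Big)\Big).
\]
Letting $N\to\infty$ proves the claim, with $C=8\max\{1,2\alpha/c_0\}$. \qed

\subsection{Proof of Lemma~\ref{lem:clip}}

The difference $\int(\ell-f)_+-\int(f-\ell/\beta)_+$ is continuous in
$(\ell,\beta)$. As a function of $\ell$ it increases from $-1$ to $\infty$, and
it does so strictly because $f(1-)=0$. Its root is therefore unique and
continuous in $\beta$. At the root, clipping preserves the integral, so
$q_\beta$ is a density.

The ratio $x_\beta$ equals $f/\ell$ where $f<\ell$, equals $\beta f/\ell$ where
$f>\ell/\beta$, and equals one elsewhere. This gives its continuity, its
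monotonicity, and \eqref{eq:gainloss}. For any competitor $q$ in
\eqref{eq:kappa},
\[
\int q\,(x_\beta-1)\le\sup q\int(x_\beta-1)_+-\inf q\int(1-x_\beta)_+\le0.
\]
By Jensen's inequality, $\int f\log(q_\beta/q)\ge-\log\int qx_\beta\ge0$, so
$q_\beta$ is optimal. For $q\equiv1$ we have $\int x_\beta<1$, and hence
$\kappa_\beta<D$. Since $f$ is unbounded, $f\ne q_\beta$ and $\kappa_\beta>0$.
Finally, $\kappa_\beta=D-\int f\log q_\beta$, and $\log q_\beta$ is continuous
in $\beta$ in the supremum norm. \qed

\subsection{Proof of the upper bounds in Theorem~\ref{thm:log}}

For parts (a) and (c), fix $\beta\in(\alpha,1)$, and take $q=q_\beta$ and $\ell$
from Lemma~\ref{lem:clip}. For part (b), take $q\equiv1$ and $\beta=\ell=1$. In
each case let $\kappa=\int f\log(f/q)$.

Consider a modified model in which each null block is replaced by a
\emph{background} block. Its hypotheses are independent. Each is null with
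probability $\ell$, and otherwise non-null with $p$-value density
$(q-\ell)/(1-\ell)$. Background $p$-values have the non-increasing density $q$,
so they can be coupled to lie below the uniforms that they replace. Let
$\pow_N'$ be the expected number of rejections inside bursts in the modified
model, divided by $\pi NL$. For a monotone rule, $\pow_N\le\pow_N'$. In part (b)
the two models coincide, and monotonicity is not needed. From now on we work in
the modified model.

Let $T$ be the number of rejections in background blocks up to time $NL$. Fix
$\epsilon>0$, and let
\[
k=\min\Big\{L,\Big\lfloor\frac{\log(1/\pi)}{\kappa+2\epsilon}\Big\rfloor\Big\}.
\]
Let $\phi_b(u_1,\dots,u_k)\in[0,k]$ be the expected number of rejections in the
first $k$ positions of block $b$, given the $p$-values there. This function does
not depend on the type of the block, and
$(1-\pi)\sum_{b\le N}\E_q[\phi_b]\le\E[T]$. Splitting according to the
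likelihood ratio gives
\[
\E_f[\phi_b]\le e^{k(\kappa+\epsilon)}\E_q[\phi_b]+k\theta_k,\qquad
\theta_k={\Pr}_f\Big\{\sum_{i\le k}\log\frac{f(P_i)}{q(P_i)}
>k(\kappa+\epsilon)\Big\}.
\]
The law of large numbers gives $\theta_k\to0$. Counting the last $L-k$ positions
of each burst as rejected, we obtain, for every online rule,
\begin{equation}\label{eq:change}
\pow_N'\le1-\frac kL+\theta_k+2e^{k(\kappa+\epsilon)}\,\frac{\E[T]}{NL}.
\end{equation}
As $\pi\to0$, we have $\pi e^{k(\kappa+\epsilon)}\to0$ and
$1-k/L\to(1-1/(c(\kappa+2\epsilon)))_+$.

Given the seed, the block types and all the $p$-values, a background hypothesis
is null with probability $\ell/q(P_t)\ge\beta$. For a valid rule, it follows
that
\[
\beta\,\E[T]\le\E[V(NL)]\le\alpha\,(\E[T]+\pi NL+1).
\]
Hence $\limsup_N\E[T]/(NL)\le\alpha\pi/(\beta-\alpha)$. Insert this in
\eqref{eq:change}, and let $N\to\infty$, $\pi\to0$ and $\epsilon\to0$ in turn.
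This proves the bound in (b). Letting also $\beta\downarrow\alpha$ proves the
bound in (a).

For part (c), fix $A>2$ and let $E=\{|\cR(NL)|\ge A\pi NL\}$. The number of
hypotheses in bursts, divided by $\pi NL$, tends to one in mean as
$N\to\infty$. If this ratio is at most two and $E$ occurs, then the conditional
mean of $\fdp(NL)$ is at least $\beta(1-2/A)$. Therefore
\[
\limsup_N\Pr\{E\}\le\frac{\alpha}{\beta(1-2/A)},
\]
and the same bound holds for the contribution of $E$ to $\pow'_N$. Off $E$, the
rule agrees with the online rule that stops rejecting after
$\lceil A\pi NL\rceil$ rejections. Apply \eqref{eq:change} to that rule, for
which $T\le A\pi NL+1$. Take the limits in $N$, $\pi$ and $\epsilon$ as before,
and then let $A\to\infty$. \qed

\subsection{Error control for the three rules}\label{sec:valid}

For Rules A and C, set $\beta=X_t=e_t=0$. Define
\[
d_t=\frac{a_t(1-C_t)}{1-\lambda_t}+X_t\,(1-x(P_t))_+\in[0,K],
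\qquad K=1+1/\delta.
\]
The first term is at most $(1-C_t)W_t$. By telescoping,
$\sum_{j\le t}(1-C_j)W_j$ is at most the total deposited in the stake up to time
$t$. For Rule B, telescoping also gives
$\sum_{j\le t}X_j(1-x(P_j))\le\sum_{j\le t}w_j$. Since
$\sum_{j\le t}w_j\le\sum_{j<t}I_j$, every path satisfies
\begin{equation}\label{eq:account}
\sum_{j\le t}d_j\le\eta+2\sum_{j<t}I_j+\beta\sum_{j\le t}e_j
\le3\eta\,(|\cR(t)|\vee1)+\beta\sum_{j\le t}e_j .
\end{equation}
In particular, Rules A and C are budgeted if $\eta\le\alpha/3$.

For a constant request we have $B_{t+1}=(B_t-\bar w)_++I_t$. Every update is
then non-decreasing in the previous accounts, in the indicators $R_j$ and $C_j$,
and in $x(P_j)$. So Rule A is a SAFFRON rule, and Rule B is monotone.

\begin{lemma}\label{lem:valid}
Let $\eta=(\alpha-\beta)/13$, $y=6K\eta^{-1}\log(1/\eta)$ and
$r=\lceil3y/\eta\rceil$. Then Rules B and C are strongly valid.
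\end{lemma}

\begin{proof}
Let $\cF^t$ be generated by $(P_j,\xi_j)_{j\le t}$. By \eqref{eq:gainloss}, the
truncated ratio satisfies $\int(x-1)_+\le\beta\int(1-x)_+$. Since $x$ is
non-increasing, conditional super-uniformity gives
\begin{equation}\label{eq:null}
\E[R_t\mid\cF^{t-1}]\le a_t+\E[e_t\mid\cF^{t-1}]\le\E[d_t\mid\cF^{t-1}]
\qquad\text{for }t\in\nulls.
\end{equation}
For every $t$, we also have $\E[e_t\mid\cF^{t-1}]\le\E[R_t\mid\cF^{t-1}]$. With
\eqref{eq:account}, these inequalities give
$\E[V(t)]\le(\beta+3\eta)\E[|\cR(t)|\vee1]$, which proves \eqref{eq:mfdr}.

Next, let $A_t,A'_t\in[0,K]$ be adapted, with
$\E[A_t\mid\cF^{t-1}]\le m_t:=\E[A'_t\mid\cF^{t-1}]$. The difference
$Q_t=A_t-(1+\eta)A'_t$ satisfies $|Q_t|\le2K$ and $Q_t^2\le2K(A_t+2A'_t)$. Let
$\theta=\eta/(6K)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
\[
\E[e^{\theta Q_t}\mid\cF^{t-1}]\le1-\theta\eta m_t+6K\theta^2m_t=1.
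\]
By the maximal inequality for non-negative supermartingales, the partial sums
of $Q_t$ ever exceed $y$ with probability at most $e^{-\theta y}=\eta$. Apply
this to the pairs $(R_t\One{t\in\nulls},d_t)$ and $(e_t,R_t)$. With probability
at least $1-2\eta$, for all $t$,
\[
V(t)\le(1+\eta)\sum_{j\le t}d_j+y
\qquad\text{and}\qquad
\sum_{j\le t}e_j\le(1+\eta)|\cR(t)|+y.
\]
By \eqref{eq:account}, we then have
$V(t)\le(\beta+9\eta)(|\cR(t)|\vee1)+3y$. So $\fdp(t)\le\beta+10\eta$ whenever
$|\cR(t)|>r$.

At times $t$ with $|\cR(t-1)|\le r$, no income has been paid, and so $e_t=0$. By
\eqref{eq:account}, the $d_t$ at these times sum to at most $\eta$. By
\eqref{eq:null}, the probability of a false rejection at any of these times is
at most $\eta$. Altogether,
$\E[\sup_t\fdp(t)]\le\beta+10\eta+3\eta=\alpha$.
\end{proof}

\subsection{Power of the three rules}\label{sec:power}

We now prove Theorem~\ref{thm:both}(b) and the attainment claims of
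Theorem~\ref{thm:log}. Rules B and C use the values of $\eta$ and $r$ from
Lemma~\ref{lem:valid}. All three rules use $\delta=s\delta_L$, for a small
$s\in(0,1/2]$ chosen below. By convexity of $v\mapsto1-F(1-v)$, a burst contains
a $p$-value above $1-\delta$ with probability at most $s$.

The \emph{reference run} on a block is the run of the rule that carries over no
stake, no income and no balance in $X$ from the past, omits the terms
$\eta\gamma_t$, and uses $w_t=\bar w_t$ and $I_t=\eta R_t$. Let $G_b$ be its
number of rejections on block $b$, and let $O_b$ be the total of the requests in
that block. The pairs $(G_b,O_b)$ are i.i.d. Write
$g=\E[G_b\mid\text{burst}]/L$. The next lemma reduces the analysis to a single
burst.

\begin{lemma}\label{lem:power}
\begin{enumerate}
\item[(a)] If $O_b\le\eta/2$ always and $\E[O_b]<\eta\pi Lg$, then
$\lpow\ge g$.
\item[(b)] In the reference run on a burst, let $\tau$ be the first position
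with $W_\tau\ge\eta/2$, or $L+1$ if there is none. If $\lambda_t=1-\delta$ from
position $\tau$ on, then
\[
g\ge\frac{\E[L+1-\tau]}L-s-\frac{2K_F}{\eta sL\delta_L}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call a block \emph{funded} if $B_t\ge\eta/2$ at its first step. In a funded
block all requests are met. All rejections earn income as well, since a positive
reserve means that more than $r$ rejections have occurred. By induction over
positions, the actual $W_t$ and $X_t$ dominate those of the reference run. So
there are at least $G_b$ rejections, and the reserve changes by at least
$\eta G_b-O_b$.

These increments are i.i.d.\ with positive mean, so their partial sums stay
non-negative forever with some probability $p>0$. Hence, from the start of any
funded block, all later blocks are funded with conditional probability at least
$p$.

We always have $a_t\ge\delta\eta\gamma_t$. The events
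$\{P_{bL}\le\delta\eta\gamma_{bL}\}$ are independent, and their probabilities
are at least $\pi\delta\eta F(\gamma_{bL})$, which have an infinite sum. So
there are almost surely infinitely many rejections. A block that follows an
income-earning rejection in the preceding block is funded, because
$O_b\le\eta/2$. Thus every failed attempt to stay funded is followed by another
attempt, and almost surely one succeeds. It follows that
$\Pr\{\text{block $b$ is funded}\}\to1$. This event is independent of the
contents of block $b$, which proves the claim.

(b) Let $\widehat W_\tau=\eta/2$ and
$\widehat W_{t+1}=\widehat W_t+(\eta/2)\One{P_t\le\delta\widehat W_t}$. Suppose
that no $p$-value in the burst exceeds $1-\delta$. By induction,
$W_t\ge\widehat W_t$ for $t\ge\tau$, and each such $t$ with
$P_t\le\delta\widehat W_t$ is rejected. Since $\tau$ is predictable, the
$p$-values from position $\tau$ on are independent draws from $F$. The expected
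number of positions $t\ge\tau$ with $P_t>\delta\widehat W_t$ is therefore at most
\[
\sum_{j\ge1:\ j\delta\eta/2<1}\frac1{F(j\delta\eta/2)}\le\frac{2K_F}{\delta\eta}.
\]
The event that some $p$-value exceeds $1-\delta$ costs at most $sL$ further
rejections in expectation.
\end{proof}

In each case below, $s\to0$ and $sL\delta_L\to\infty$, while $\eta$ is fixed. So
the last two terms in Lemma~\ref{lem:power}(b) vanish, and it remains to bound
$\tau$ and $O_b$. Note that $\tau$ is at most one more than the position of the
first rejection.

\paragraph{Rule A.}
Since $\Lambda\le L$, we have $L\to\infty$ and
$\Lambda':=\min\{\Lambda,L\delta_L\}\to\infty$. Take $s=(\Lambda')^{-1/5}$ and
$\bar w=s\eta\min\{\pi,1/L\}$, and let $j=\lceil sL\rceil$. Suppose that no
$p$-value in the burst exceeds $1-\delta$. Then $W_t\ge sL\bar w$ at positions
$j+1,\dots,2j$, and any $p$-value there below
\[
\delta sL\bar w=s^3\eta\,\delta_L\min\{\pi L,1\}
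\]
is rejected. By concavity, $F(\delta sL\bar w)\ge s^3\eta\Lambda'/L$. Hence
\[
\Pr\{\tau>2j+1\}\le s+\exp(-s^4\eta\Lambda')\to0,
\]
and $g\to1$. Since $O_b=s\eta\min\{\pi L,1\}$, Lemma~\ref{lem:power}(a)
eventually applies. This proves Theorem~\ref{thm:both}(b).

\paragraph{Rule B.}
If $c\kappa_\alpha\le1$, the rule that never rejects attains the limit, so
assume that $c\kappa_\alpha>1$. By Lemma~\ref{lem:clip} and monotone convergence,
we can fix $\beta<\alpha$ and $M$ so that $\nu=\int f\log x$ is as close to
$\kappa_\alpha$ as we wish. Fix $\epsilon>0$ with $1+\epsilon<c\nu$. Let
$k=\lceil(1+\epsilon)\log(1/\pi)/\nu\rceil$ and $s=(L\delta_L)^{-1/2}$.

In the reference run, $X_t\ge\bar w\prod_{i<t}x(P_i)$ until $X_t$ first reaches
its cap $\beta/M$. We have $\log(1/\bar w)=(1+o(1))\log(1/\pi)$. By the law of
large numbers, the cap is therefore reached by position $k$ with probability
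tending to one.

Extend the burst with further draws from $F$. After a visit to the cap at
position $t$, the next visit occurs no later than the first $t'>t$ with
$\prod_{t\le i<t'}x(P_i)\ge1$. The waiting time $t'-t$ is almost surely finite
because $\nu>0$, and its law does not depend on $\pi$. At each visit, the
conditional probability of a rejection is at least $M^{-1}\int f\,(x-1)_+>0$.
So the time from the first visit to the next rejection is bounded in
probability, uniformly in $\pi$.

It follows that $g\ge1-(1+\epsilon)/(c\nu)-o(1)$. Since $O_b=\eta\pi$ and
$Lg\to\infty$, Lemma~\ref{lem:power}(a) applies. Letting $\epsilon\to0$ and
$\nu\to\kappa_\alpha$ slowly enough completes the proof of
Theorem~\ref{thm:log}(a).

\paragraph{Rule C.}
As before, we may assume that $cD>1$, and fix $\epsilon>0$ with
$1+\epsilon<cD$. Take $k=\lceil(1+\epsilon)\log(1/\pi)/D\rceil$ and
$s=(L\delta_L)^{-1/2}$. By Markov's inequality, a null block makes a request with
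probability at most $\pi$. Hence $\E[O_b]\le\eta\pi$. By the law of large
numbers, a burst makes a request with probability tending to one, and then
$\tau=k+1$. So $\lpow\ge g\ge1-(1+\epsilon)/(cD)-o(1)$. Letting $\epsilon\to0$
slowly enough completes the proof of Theorem~\ref{thm:log}(b). \qed

\medskip
The logarithmic order of the threshold in Theorem~\ref{thm:log}(b) does not
depend on seeing exact $p$-values. Set $\lambda_t=1/2$ in the first $k$ positions
of each block. Replace $f$ in Rule C by the density $\bar f$ that equals
$2F(1/2)$ on $(0,1/2]$ and $2(1-F(1/2))$ elsewhere. The levels then depend only on
past values of $R_j$ and $C_j$, and the same proof applies with
$\int f\log\bar f>0$ in place of $D$. This rule meets every condition in the
definition of a SAFFRON rule except monotonicity.

\section{Conclusion}\label{sec:end}

For rare bursts of signals, we have found the threshold for the entire SAFFRON
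framework, and an update within the framework that reaches it. For Gaussian and
beta alternatives this threshold is polynomial in $1/\pi$, although FDR and mFDR
control only require bursts of logarithmic length. The logarithmic order returns
if the rule may be non-monotone, or if it may earn wealth from expected
discoveries. In the second case the best possible delay is governed by
$\kappa_\alpha$ in place of $D$.

Our constructions are meant to establish these limits. Their error control holds
at all times and does not rely on the burst model. Their power guarantees,
however, are long-run statements that use knowledge of $\pi$, $L$ and $F$, and
their start-up phases can be very long. It remains open to attain the same
thresholds without this knowledge and with useful finite-horizon guarantees, and
to decide whether Theorem~\ref{thm:log}(a) can be attained without
randomization.

\end{document}
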